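# OPTIMAL STEP CONTROL UNDER UNKNOWN GROWTH FOR MONOTONE STOCHASTIC PROBLEMS WITH A UNIQUE SOLUTION

Claude

*Autonomous unpublished manuscript*

The accuracy attainable in stochastic programming depends on how fast the objective grows away from the solution. This growth is seldom known, and methods that adapt to it have paid for their ignorance with logarithmic factors.

We show that these factors can be removed. We consider convex minimization, and more generally monotone variational inequalities, on a compact convex set in Euclidean space. The solution is assumed unique, and the observations are unbiased with a known bound on the second moment. The method is given the number of observations and the confidence level, but nothing about the growth.

We also prove a lower bound for methods that know the growth law. It holds for every law whose slope is at most half the bound on the observations. The two bounds agree up to absolute constants in the accuracy and in the number of observations. No smoothness is assumed, and the dimension does not enter.

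## PRELIMINARY REMARKS

Uryas'ev [1] proposed multiplying the step length by $a^{(\xi^{s+1},\,\xi^s/\|\xi^s\|)-\Delta}$, where $\xi^s$ are stochastic gradients and $a>1$. The step grows while the observed slope exceeds a threshold $\Delta$, and shrinks otherwise. It can therefore increase, unlike the step in Kesten's rule [2], and [1] suggests using it as an indicator of the error. We ask whether control of this kind can entirely replace knowledge of the growth.

Suppose that $f(x)-f(x^*)\ge\alpha\|x-x^*\|^\kappa$. For known $\alpha$ and $\kappa>1$, the optimal error after $T$ observations has order $T^{-\kappa/(2\kappa-2)}$ [3, 4]. The adaptive method of Juditsky and Nesterov [4] for uniformly convex functions replaces $T$ by $T/\ln T$. Logarithmic factors also occur in [5], which allows several solutions. For $\kappa=1$ and known $\alpha$, the method of [6], which also covers weakly convex problems, uses of order $\ln(1/\varepsilon)\cdot\ln(\ln(1/\varepsilon)/\delta)$ observations for accuracy $\varepsilon$ and confidence $1-\delta$. Arbitrary growth is considered in [7], with a one-dimensional method that is optimal up to a logarithm. For an unknown distance to the solution, bisection on the step gives a double logarithm [8], and without a growth condition an unbounded loss is unavoidable [9].

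There are three sources of loss, and we explain informally how each is removed.

First, if the step can only decrease, every stage must succeed, and the number of stages multiplies $\ln(1/\delta)$. We double or halve the step according to whether an observed slope exceeds a threshold, so that errors are repaired later. This is the principle of [1]. It also appears in noisy search [10] and in probabilistic trust-region methods [11].

Second, the initial step must be matched to the distance to the solution. Searching all scales with precise observations is too expensive. If $g$ is the current residual gradient, we first look for a point where the gradient is a large negative multiple of $g$, for which rough observations suffice. We then reduce the multiple gradually to zero. Each search leaves few scales for the next, more expensive one. The link between searches is a quantitative form of the classical near convexity of the range of a maximal monotone operator [12].

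Third, the best threshold is unknown and changes during the process. Running one process per threshold and passing points between them, as in the restart scheme of [13], multiplies the work by the number of processes. We let each process delegate its work to the next faster one and check the result. The first failed check proves that the faster process has nothing more to give. All the processes then advance at full speed for a constant multiple of the cost of one.

To our knowledge, the last two devices are new.

## CONVERGENCE PROOF

Let $X\subset R^n$ be convex and compact, with diameter $R>0$, projection $\Pi$, and normal cone $N_X$. We seek $x^*$ such that $0\in A(x^*)$, where $A=B+N_X$. The symbol $M$ denotes expectation. The conditions are as follows.

a) $B$ is a monotone set-valued map on $X$, its values are nonempty and lie in the ball of radius $G$ about zero, and $A$ is maximal monotone.

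b) An observation at $x\in X$ gives a vector $\xi$ such that, conditionally on the past,
$$M\xi\in B(x),\qquad M\|\xi\|^2\le G^2.$$

c) For some nondecreasing function $\mu:(0,R]\to(0,G]$,
$$\|v\|\ge\mu(\|x-x^*\|)\quad\text{for all }x\ne x^*,\ v\in A(x).$$

Condition a) covers continuous monotone maps, including those of smooth convex-concave games. It also covers $B=\partial f$ for a convex $G$-Lipschitz function $f$ on $R^n$, which we call the *minimization case*.

We use three standard facts [12]. The graph of $A$ is closed. The resolvent $J_\lambda=(\mathrm{Id}+\lambda A)^{-1}$ is single-valued and everywhere defined for $\lambda>0$. The range of $A$ is $R^n$, because its domain is bounded. By the first fact and compactness, c) holds for some $\mu$ exactly when the solution is unique.

For $0<r\le R$ and $0<\delta\le1/4$, put
$$S(r,\delta)=\int_r^R\frac{G^2}{\mu(s)^2}\,\frac{ds}{s}+\frac{G^2}{\mu(r)^2}\ln\frac1\delta. \tag{1}$$

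**THEOREM 1.** There are an absolute constant $C$ and a method with inputs $X,G,T,\delta$ that makes at most $T$ observations and has the following property. If a)–c) hold and $T\ge C\,S(r,\delta)$, then with probability at least $1-\delta$ its output $\hat x\in X$ satisfies
$$\|\hat x-x^*\|\le Cr.$$
In the minimization case, the method can be completed so that also $f(\hat x)-f(x^*)\le r\mu(r)$.

Neither $\mu$ nor $r$ is supplied to the method.

Dividing the observations by $G$, we take $G=1$. The letter $C$ denotes absolute constants that may vary. Probabilities concerning a procedure are conditional on the past at the time it is called. For a threshold $\Delta\in(0,1)$, put
$$\Lambda=1/\delta\ge4,\qquad L=\ln\Lambda,\qquad U=L/\Delta^2,\qquad \Delta_k=2^k\Delta,$$
and let $K$ be the first index with $\Delta_K\ge1$.

Our method will always use at most $C_0U$ observations, with $C_0$ absolute. We therefore choose $\Delta=\sqrt{C_0L/T}$, and return any point if this is not less than 1. For a sufficiently large constant in the theorem, its hypothesis gives
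$$5\Delta\le\mu(r),\qquad \Delta^2\int_r^R\frac{ds}{s\,\mu(s)^2}\le L. \tag{2}$$
We assume (2) from now on.

For the analysis only, define
$$\omega(\gamma)=\sup\big(\{r\}\cup\{s\in[r,R]:\mu(s)\le\gamma\}\big),\qquad \omega_k=\omega(\Delta_k),\qquad u_k=\log_\Lambda(\omega_k/r).$$
Then $\omega_0=r$, $\omega(\gamma)=R$ for $\gamma\ge1$, and
$$v\in A(x),\ \|v\|\le\gamma\quad\Longrightarrow\quad\|x-x^*\|\le\omega(\gamma). \tag{3}$$
The number $\ln(\omega(\gamma)/r)$ is the integral of $ds/s$ over $\{s\in[r,R]:\mu(s)\le\gamma\}$. Also, $\sum_{k:\Delta_k\ge\mu(s)}4^{-k}\le\frac43\Delta^2/\mu(s)^2$. Hence (2) implies
$$\omega(\gamma)\le r\Lambda^{(\gamma/\Delta)^2},\qquad \sum_{k\ge0}4^{-k}u_k\le\frac43. \tag{4}$$

A *central point* of a finite list is a member about which the smallest ball containing more than half the list has the least radius. We use the following observation of Nemirovskii and Yudin [14]: if more than half the list lies within $a$ of some point $p$, then a central point lies within $3a$ of $p$. Indeed, its ball has radius at most $2a$, and two majorities intersect.

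The first lemma is a standard estimate for strongly monotone problems.

**LEMMA 1.** For any $y\in R^n$ and $\lambda>0$, $t$ observations give a point $x^t\in X$ with
$$M\|x^t-J_\lambda y\|^2\le4\lambda^2/t.$$
For $\tau\le1$ and $\beta\le1/2$, accuracy $\lambda\tau$ is attained with probability at least $1-\beta$ from $C\tau^{-2}\ln(1/\beta)$ observations.

**Proof.** Start anywhere in $X$, observe $\xi^t$ at $x^{t-1}$, and set
$$x^t=\Pi\big((1-1/t)x^{t-1}+(y-\lambda\xi^t)/t\big).$$
For $p=J_\lambda y$ there is $v\in B(p)$ with $y-p-\lambda v\in N_X(p)$. Thus $p=\Pi((1-1/t)p+(y-\lambda v)/t)$, and
$$t\|x^t-p\|\le\|(t-1)(x^{t-1}-p)-\lambda(\xi^t-v)\|.$$
After squaring, the cross term has nonpositive mean by monotonicity. So $t^2M\|x^t-p\|^2$ increases by at most $4\lambda^2$ per step.

A run with $t=\lceil144/\tau^2\rceil$ has error above $\lambda\tau/3$ with conditional probability at most $1/4$. The second assertion follows by taking a central point of $C\ln(1/\beta)$ runs and applying Azuma's inequality. ∎

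Fix $c\in X$, and write $h=\|c-x^*\|$ and $\bar h=\max\{h,r\}$. Let
$$d(b,\tau)=\min\{\|q-c\|:\ \|v-b\|\le\tau\text{ for some }v\in A(q)\}.$$
Since $A$ takes every value, (3) gives
$$d(0,\tau)\le h,\qquad d(b,\tau)\le\min\{R,\ h+\omega(\|b\|)\}. \tag{5}$$

Put $z(b,\lambda)=(c-J_\lambda(c+\lambda b))/\lambda$. Lemma 1 estimates this vector within $\tau$ at a cost independent of $b$ and $\lambda$. For $z=z(b,\lambda)$ we have
$$b+z\in A(c-\lambda z),\qquad d(b,\|z\|)\le\lambda\|z\|. \tag{6}$$

**LEMMA 2.** Let $\rho,\tau>0$.

1) If $d(b,\tau)\le\rho$, then $\|z(b,\rho/\tau)\|\le2\tau$.

2) Let $d(b_1,\tau_1)\le\rho$, $d(b_2,\tau_2)\le\rho$, and $b=tb_1+(1-t)b_2$ with $0\le t\le1$. If $t\tau_1+(1-t)\tau_2\le\tau$ and $\|b_1-b_2\|\le H\tau$ with $H\ge1$, then
$$d(b,2\tau)\le4H\rho.$$

**Proof.** For $v\in A(q)$, put $a=v-b$ and $e=(c-q)/\lambda$. Monotonicity and (6) give
$$(z-a,\ z-e)\le0. \tag{7}$$
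Thus $z$ lies in the ball with diameter $[a,e]$. In 1) we can choose $q,v$ with $\|a\|,\|e\|\le\tau$, so $\|z\|\le2\tau$.

In 2), take $\lambda=2H\rho/\tau$ and pairs $(q_i,v_i)$ attaining the two distances. Then $\|e_i\|\le\tau/(2H)$, and (7) gives
$$\|z\|^2\le(z,a_i)+\frac{\tau}{2H}\big(\|z\|+\|a_i\|\big).$$
Average with weights $t$ and $1-t$. The average of the $a_i$ has norm at most $\tau$, and the average of their norms is at most $\tau+H\tau/2\le2H\tau$. Therefore $\|z\|^2\le\frac32\tau\|z\|+\tau^2$, so $\|z\|\le2\tau$. Now apply (6). ∎

To *test* a radius $\rho$ for the pair $(b,\tau)$, we estimate $z(b,\rho/\tau)$ within $\tau$ and accept if the estimate has norm at most $3\tau$. When the estimate is accurate, Lemma 2 and (6) give
$$d(b,\tau)\le\rho\ \Longrightarrow\ \text{acceptance}\ \Longrightarrow\ d(b,4\tau)\le4\rho. \tag{8}$$

Suppose $d(b,\tau)\le\rho$, and let $w$ be a positive integer. A *reduction of depth $w$* is a bisection over the radii $\rho\Lambda^{-j}$, with $j=0$ declared accepted and $j=w+1$ declared rejected. At most $\lceil\log_2(w+1)\rceil$ tests produce an accepted index $j$ whose successor is rejected. The output is $\rho'=4\rho\Lambda^{-j}$. If the estimates are accurate, (8) gives
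$$d(b,4\tau)\le\rho'\le4\max\{\rho\Lambda^{-w},\ \Lambda\,d(b,\tau)\}. \tag{9}$$

Put $\delta_k=10^{-3}3^{-k}\delta$.

**LEMMA 3.** For $c\in X$ and $0\le k\le K$, at most $CU3^{-k}$ observations give a number $\rho>0$ such that, with probability at least $1-\delta_k$,
$$d(0,\Delta_k)\le\rho\le4\Lambda\bar h. \tag{10}$$
On this event, $h\le\rho+\omega_k$ and $\rho\le\Lambda^2\bar h$.

**Proof.** The last assertion follows from (3) and $\Lambda\ge4$.

For $k=K$ take $\rho=R\Lambda^{-1/\Delta^2}$. Here $d(0,\Delta_K)=0$ by a), and $\rho\le r$ by (4).

We pass from index $l+1$ to index $l$ for $l=K-1,\dots,k$, assuming for the moment that all estimates are accurate. Write $\sigma=\Delta_l<1$, and suppose that $d(0,2\sigma)\le\rho\le4\Lambda\bar h$. Let $g$ estimate $z(0,\rho/(2\sigma))$ within $\sigma/16$. By Lemma 2 and (6),
$$\|g\|\le5\sigma,\qquad d(g,\sigma/16)\le2\rho. \tag{11}$$
Define
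$$b_i=(1-32^i)g,\qquad \sigma_i=2^i\sigma,\qquad \beta_i=5\cdot32^i\sigma.$$
Then $b_0=0$, $\|b_i\|\le\beta_i$, and $b_{i-1}=\frac1{32}b_i+\frac{31}{32}g$.

Let $i_0\ge1$ be the first index with $\sigma_{i_0}\ge1$. For $i=i_0,\dots,0$ we construct $\rho_i$ such that
$$d(b_i,\sigma_i)\le\rho_i\le8\bar h\,\Lambda^{1+(\beta_i/\Delta)^2}. \tag{12}$$
We can take $\rho_{i_0}=R$, by (4), (5), and $\omega(\beta_{i_0})=R$.

Suppose (12) holds for some $i\ge1$. Apply Lemma 2 to $b_i$ and $g$, using (11), with $t=1/32$, $\tau=\sigma_i/16$, and $H=80\cdot16^i$. This gives
$$d(b_{i-1},\sigma_i/8)\le\tilde\rho:=320\cdot16^i\max\{\rho_i,2\rho\}.$$
Let $w=2(\beta_i/\Delta)^2=50\cdot1024^i4^l$. Since $\Lambda\ge4$,
$$\tilde\rho\le\bar h\,\Lambda^{7+2i+(\beta_i/\Delta)^2}\le\bar h\Lambda^w.$$
Let $\rho_{i-1}$ be the output of a reduction of depth $w$ from $\tilde\rho$, for the pair $(b_{i-1},\sigma_i/8)$. By (9),
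$$d(b_{i-1},\sigma_{i-1})\le\rho_{i-1}\le4\max\{\bar h,\ \Lambda\,d(b_{i-1},\sigma_i/8)\}.$$
Together with (4) and (5), this proves (12) for $i-1$. At the last step $b_0=0$, so (5) gives the stronger bound $\rho_0\le4\Lambda\bar h$. Thus $\rho_0$ satisfies (10) with index $l$.

It remains to count observations and failures. The reduction with index $i$ makes at most $16(l+i)$ tests, each with accuracy $\Delta_{l+i}/8$. Allow each test the failure probability $\theta\delta4^{-l-i}$, and the estimate $g$ the failure probability $\theta\delta4^{-l}$, where $\theta$ is a small absolute constant. By Lemma 1, the passage to index $l$ costs at most
$$CU\sum_{m\ge l}(m+1)^24^{-m}\le CU3^{-l}.$$
Its failure probability is at most $16\theta\delta\sum_{m\ge l}(m+1)4^{-m}$. Summing over $l\ge k$ and choosing $\theta$ proves the lemma. ∎

**LEMMA 4.** Let $V_s\ge0$ be an adapted sequence with $V_0$ fixed, and suppose that $MV_{s+1}\le0.7V_s+Q$ conditionally on the past, where $Q>0$. With probability at least $1-(1+V_0/Q)\,0.9^m$, more than half of $V_0,\dots,V_{m-1}$ are at most $300Q$.

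**Proof.** Put $W_s=V_s+100Q$. The conditional mean of $W_{s+1}$ is always at most $1.01W_s$, and is at most $0.8W_s$ when $V_s>300Q$. Let $\nu_m$ count the indices $s<m$ of the latter kind. Then $W_m\,0.8^{-\nu_m}1.01^{-(m-\nu_m)}$ is a supermartingale. Since $W_m\ge100Q$, Markov's inequality gives
$$P(\nu_m\ge m/2)\le\frac{W_0}{100Q}\,0.808^{m/2}\le(1+V_0/Q)\,0.9^m.\qquad∎$$

We now come to the step control itself.

**LEMMA 5.** For $c\in X$ and $0\le k\le K$, at most $CU2^{-k}$ observations give a point $c'\in X$ such that, with probability at least $1-2\delta_k$,
$$\|c'-x^*\|\le10^4\omega_k+\tfrac12\Lambda^{-2^k}\|c-x^*\|. \tag{13}$$

**Proof.** Put $c^0=c$, obtain $\rho_0$ from Lemma 3, and condition on (10). Given $c^s$ and $\rho_s$, let $p^s=J_{2\rho_s/\Delta_k}c^s$. Let $c^{s+1}$ be its estimate from one run of Lemma 1 with $\lceil16\cdot10^6\Delta_k^{-2}\rceil$ observations, and set
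$$\rho_{s+1}=\rho_s\cdot\begin{cases}2,&\text{if }\|c^{s+1}-c^s\|>\rho_s,\\ 1/2,&\text{otherwise.}\end{cases} \tag{14}$$
The relative error $\zeta=\|c^{s+1}-p^s\|/\rho_s$ satisfies $M\zeta^2\le10^{-6}$. Introduce
$$h_s=\|c^s-x^*\|,\qquad \eta_s=\max\{h_s-\omega_k,0\},\qquad V_s=\rho_s+400\,\eta_s^2/\rho_s.$$

Monotonicity gives $(c^s-p^s,\,p^s-x^*)\ge0$. Hence both $\|c^s-p^s\|$ and $\|p^s-x^*\|$ are at most $h_s$, and $\eta_{s+1}\le\eta_s+\zeta\rho_s$. If $\|c^s-p^s\|\le2\rho_s$, then $A(p^s)$ contains a vector of norm at most $\Delta_k$, and (3) gives the stronger bound $\eta_{s+1}\le\zeta\rho_s$.

Suppose first that $\zeta\le0.01$. There are three cases.

- If $h_s\le\rho_s/2$, the step is halved, and $V_{s+1}\le0.58\rho_s$.
- If $h_s>\rho_s/2$ and $\|c^s-p^s\|\le2\rho_s$, then $V_{s+1}\le2.08\rho_s$.
- If $\|c^s-p^s\|>2\rho_s$, the step is doubled. The inequality $(\eta_s+\zeta\rho_s)^2\le1.1\eta_s^2+11\zeta^2\rho_s^2$ gives $V_{s+1}\le0.55V_s+2.22\rho_s$.

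In the last two cases $\rho_s<2\eta_s+2\omega_k$. So either $\rho_s\le4\omega_k$, or $\rho_s\le4\eta_s$ and hence $\rho_s\le V_s/25$. In all three cases, therefore, $V_{s+1}\le0.64V_s+9\omega_k$.

If $\zeta>0.01$, then $V_{s+1}\le(4+1600\zeta^2)V_s\le41600\,\zeta^2V_s$. Taking conditional expectations, we obtain
$$MV_{s+1}\le0.7V_s+9\omega_k.$$

Apply Lemma 4 with $Q=9\omega_k+\Lambda^{-2^k}h/1800$. By Lemma 3, $\eta_0\le\rho_0$ and $V_0\le401\Lambda^2\bar h$. Since $\omega_k\ge r$, we have $V_0/Q\le10^6\Lambda^{2+2^k}$. Thus $m=\lceil C2^kL\rceil$ steps make the exceptional probability at most $\delta_k$.

Outside that event, more than half of $c^0,\dots,c^{m-1}$ lie within $\omega_k+300Q$ of $x^*$, because $\eta_s\le V_s$. Their central point $c'$ satisfies (13). The cost is at most $Cm\Delta_k^{-2}+CU3^{-k}\le CU2^{-k}$. ∎

**Proof of Theorem 1.** Each level $k=0,\dots,K$ keeps a point $y_k$ and a number $a_k$. Initially the points are arbitrary in $X$ and $a_k=R$. These levels start *open*, and level $K+1$ is regarded as *closed*. A call of level $k$ performs the following operations.

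1. If level $k+1$ is closed, go to operation 4. Otherwise call level $k+1$ twice, and then obtain $\rho$ by applying Lemma 3 with index $k$ to $y_{k+1}$.
2. If $\rho\le\Lambda^3a_{k+1}$, set $(y_k,a_k)=(y_{k+1},\Lambda^3a_{k+1})$ and end the call.
3. Otherwise close level $k+1$ permanently. If $\rho<a_k$, set $(y_k,a_k)=(y_{k+1},\rho)$.
4. Replace $y_k$ by the point given by Lemma 5 with index $k$, and multiply $a_k$ by $\Lambda^{-2^k}$.

The method calls level 0 exactly 23 times and returns $y_0$.

*Number of observations.* The calls form 23 binary trees, so level $k$ is called at most $23\cdot2^k$ times. The applications of Lemma 3 in operation 1 cost at most $\sum_k23\cdot2^k\,CU3^{-k}\le CU$.

Operation 4 costs $CU2^{-k}$. It is performed either at a leaf or immediately after operation 3. The sum of $2^{-k}$ over the leaves of one tree is 1, and operation 3 occurs at most once per level. The total cost is therefore at most $CU$, whatever the observations are.

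The probability that any application of Lemma 3 or 5 fails is at most $\sum_k23\cdot2^k\cdot3\delta_k<\delta/4$. Assume that none fails.

*Meaning of the numbers $a_k$.* At all times,
$$\|y_k-x^*\|\le a_k+2\cdot10^4\omega_k. \tag{15}$$
This holds initially. Operations 2 and 3 preserve it by Lemma 3, and operation 4 preserves it by (13).

*Speed of each level.* Every call of level $k$ multiplies $a_k$ by a factor of at most $\Lambda^{-2^k}$. We use downward induction on $k$. The assertion is clear if operation 4 is reached. While level $k+1$ is open, we have $a_{k+1}\le a_k\le\Lambda^3a_{k+1}$ between calls of level $k$. So if the call ends in operation 2, the factor is at most $\Lambda^{3-2\cdot2^{k+1}}\le\Lambda^{-2^k}$.

*Closing a level.* Suppose that operation 3 is reached, and put $\bar h=\max\{\|y_{k+1}-x^*\|,r\}$. Then $\Lambda^3a_{k+1}<\rho\le\Lambda^2\bar h$, so $a_{k+1}<\bar h/4$. By (15), $\bar h\le4\cdot10^4\omega_{k+1}$. From this moment on,
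$$a_k\le\rho\le\Lambda^{10}\omega_{k+1}. \tag{16}$$

*Number of calls needed.* Put $n_K=0$ and
$$n_k=\lceil n_{k+1}/2\rceil+\lceil2^{-k}(u_{k+1}+10)\rceil.$$
We claim that $a_k\le\omega_k$ once level $k$ has completed $n_k$ calls. For $k=K$ this holds because $\omega_K=R$.

For $k<K$, consider the moment when $\lceil n_{k+1}/2\rceil$ calls have been completed. If level $k+1$ is closed, (16) applies. If it is open, it has completed at least $n_{k+1}$ calls, and by induction $a_k\le\Lambda^3\omega_{k+1}$. In both cases $a_k\le r\Lambda^{u_{k+1}+10}$. The remaining calls reduce $a_k$ to at most $r\le\omega_k$, which proves the claim.

The definition gives
$$2^{-k}n_k\le2^{-k-1}n_{k+1}+2^{1-k}+4^{-k}(u_{k+1}+10).$$
Summing and using (4), we find $n_0\le4+16/3+40/3<23$. Hence at the end $a_0\le\omega_0=r$, and (15) gives $\|y_0-x^*\|\le20001\,r$.

*Function values.* In the minimization case, put $c=y_0$, so that $\bar h\le Cr$, and let $D=d(0,4\Delta)$. We first find a radius between $D$ and $Cr$.

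Obtain $\rho_0$ from Lemma 3 with $k=0$. On its event of success, $D\le\rho_0\le\Lambda^2\bar h$. Repeatedly test $\rho_s$ for the pair $(0,\Delta)$, with failure probability $0.1$ per test. Halve the radius on acceptance and double it otherwise.

By (8), a radius $\rho_s\ge\bar h$ is halved with probability at least $0.9$, and a radius $\rho_s<D/4$ is doubled with probability at least $0.9$. Thus
$$M\rho_{s+1}\le0.7\rho_s+2\bar h,\qquad M\rho_{s+1}^{-1}\le0.7\rho_s^{-1}+8/D,$$
where the second inequality is needed only if $D>0$. Take the median of the first $m$ radii, with $m$ odd and of order $L$, and multiply it by 2400. By Lemma 4, the result $\varrho$ satisfies $D\le\varrho\le Cr$. This stage costs $CU$ and can be made to fail with probability at most $\delta/4$.

The set $Y=\{x\in X:\|x-c\|\le\varrho\}$ then contains a point $q$ with some $v\in A(q)$, $\|v\|\le4\Delta$. By (2) and (3), $\|q-x^*\|\le r$, so $f(q)-f(x^*)\le(v,q-x^*)\le4\Delta r$.

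We finish with the usual truncated subgradient method (compare [9]). Make $t=\lceil U\rceil$ projected steps on $Y$, starting at $c$, with multiplier $\varrho/\sqrt t$. Use the directions $\tilde\xi^s=\xi^s$ if $\|\xi^s\|\le1/\Delta$, and $\tilde\xi^s=0$ otherwise. Truncation changes each conditional mean by at most $\Delta$. Expanding the squared distances to $q$ gives
$$\sum_s(\tilde\xi^s,x^s-q)\le\frac{\varrho\sqrt t}{2}+\frac{\varrho}{2\sqrt t}\sum_s\|\tilde\xi^s\|^2.$$
By Bernstein's inequality for martingales, with probability at least $1-\delta/4$ we have $\sum_s\|\tilde\xi^s\|^2\le Ct$ and, with conditional means,
$$\sum_s(M\tilde\xi^s-\tilde\xi^s,\ x^s-q)\le C\varrho\,(\sqrt{tL}+L/\Delta)\le C\varrho\Delta t.$$
By convexity, the average $\hat x$ of the $x^s$ satisfies $f(\hat x)-f(q)\le C\varrho\Delta$. Hence $f(\hat x)-f(x^*)\le C\Delta r$. This is at most $r\mu(r)$ if the constant in the hypothesis of the theorem is large enough. Finally, $\hat x\in Y$ gives $\|\hat x-x^*\|\le Cr$. ∎

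**Consequence 1.** In the minimization case, let b) hold and let $f(x)-f(x^*)\ge\alpha\|x-x^*\|^\kappa$ on $X$, with unknown $\alpha>0$ and $\kappa\ge1$. Let $0<\varepsilon\le\alpha(R/2)^\kappa$. Then $f(\hat x)-f(x^*)\le\varepsilon$ with probability at least $1-\delta$ whenever
$$T\ge\frac{CG^2}{\alpha^{2/\kappa}\varepsilon^{2-2/\kappa}}\left(\min\left\{\frac1{\kappa-1},\ \ln\frac{\alpha R^\kappa}{\varepsilon}\right\}+\ln\frac1\delta\right).$$

**Proof.** By convexity, c) holds with $\mu(s)=\min\{G,\alpha s^{\kappa-1}\}$. Some point of $X$ is at distance at least $R/2$ from $x^*$, so $\alpha(R/2)^{\kappa-1}\le G$. Take $r=(\varepsilon/\alpha)^{1/\kappa}$ and evaluate (1). ∎

For $\kappa=1$ the minimum is the logarithm. The logarithms of accuracy and confidence are then added, although $\alpha$ is unknown.

**Consequence 2.** There is a method with inputs $X,G,T$ only such that, for the problems of Consequence 1 with $\kappa>1$ and all sufficiently large $T$,
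$$Mf(\hat x)-f(x^*)\le C_\kappa\,(G^\kappa/\alpha)^{1/(\kappa-1)}\,T^{-\kappa/(2\kappa-2)}.$$
Here $C_\kappa$ depends only on $\kappa$. For quadratic growth the bound is $CG^2/(\alpha T)$.

**Proof.** For $i=1,\dots,m=\lfloor T^{1/4}\rfloor$, run the method with $T_i=\lfloor T/(4i^2)\rfloor$ observations and $\delta=4^{-i}$, obtaining $x_i$. Keep a current point $y$, initially $x_1$.

At stage $i$, make $T_i$ further observations at uniformly random points of the segment $[x_i,y]$. The products $(\xi,y-x_i)$ have conditional mean $f(y)-f(x_i)$. A median of group means estimates this difference within $\gamma_i\|y-x_i\|$ with probability at least $1-4^{-i}$, where $\gamma_i=CG\sqrt{i^3/T}$. Replace $y$ by $x_i$ if the estimate exceeds $\gamma_i\|y-x_i\|$. Return the last $y$. At most $T$ observations are used, and an accurate comparison never increases $f(y)$.

Define $r_i$ by $\alpha r_i^{\kappa-1}=C'_\kappa\gamma_i$, with $C'_\kappa\ge8$ sufficiently large, and put $\varepsilon_i=\alpha r_i^\kappa$. For large $T$, Consequence 1 gives $f(x_i)-f(x^*)\le\varepsilon_i$ with probability at least $1-4^{-i}$, for every $i\le m$.

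Suppose that stage $i$ succeeds and retains a point $y$ with error $E>\varepsilon_i$. Both $y$ and $x_i$ lie within $r_iE/\varepsilon_i$ of $x^*$, so
$$E\le\varepsilon_i+4\gamma_ir_iE/\varepsilon_i\le\varepsilon_i+E/2.$$
Thus the final error exceeds $2\varepsilon_i$ only if some stage with index at least $i$ fails, which has probability at most $3\cdot4^{-i}$. Its mean is at most
$$2\varepsilon_1+6\sum_{i<m}4^{-i}\varepsilon_{i+1}+3GR\,4^{-m},$$
and this gives the assertion. ∎

## LOWER BOUND

Both terms of (1) are necessary, already for minimization on an interval.

**THEOREM 2.** Let $\mu:(0,R]\to(0,G/2]$ be nondecreasing, $0<r\le R$, and $0<\delta\le1/4$. Consider any randomized method that makes at most $T$ observations and may know $\mu,r,\delta$. Suppose that, for every minimization problem on $X=[0,R]$ satisfying a)–c), with probability at least $1-\delta$ its output satisfies
$$|\hat x-x^*|\le r/6\quad\text{or}\quad f(\hat x)-f(x^*)\le r\mu(r)/6.$$
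Then $T\ge S(r,\delta)/900$.

**Proof.** Take $G=1$. Let $m$ be the largest integer with $3^mr\le R$, and put $s_j=3^{m-j}r$ and $\mu_j=\mu(s_j)$ for $0\le j\le m$. Starting from $Y_0=[0,s_0]$, choose $Y_{j+1}$ to be the left or right closed third of $Y_j$, independently and with equal probabilities. Let $x^*$ be the midpoint of $Y_{m+1}$.

Let $F(x)$ have the sign of $x-x^*$. Its magnitude is $\mu(R)$ outside $Y_0$, $\mu_j$ on $Y_j\setminus Y_{j+1}$ for $j<m$, and $\mu_m$ on $Y_m\setminus\{x^*\}$. Then $F$ is nondecreasing, and its primitive $f$ is convex and satisfies a) and c). An observation takes the values $\pm1$ with mean $F(x)$. Either accuracy requirement forces $\hat x\in Y_{m+1}$.

Two problems with the same $Y_j$ have identical observations outside $Y_j$. Inside it, their means lie in $[-1/2,1/2]$ and differ by at most $2\mu_j$. One observation there has Kullback–Leibler divergence at most $\frac43(2\mu_j)^2\le6\mu_j^2$.

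For two problems that differ only in the last choice, the chain rule and the data-processing inequality give
$$6T\mu(r)^2\ge(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac14\ln\frac1\delta. \tag{17}$$

Next fix $j\le m$. Let $\nu_j$ be the number of observations in $Y_j\setminus Y_{j+1}$, and put $t_j=\lceil1/(96\mu_j^2)\rceil$. Given $Y_j$, we use the method to guess $Y_{j+1}$. Stop it when it selects its $(2t_j-1)$-th observation point in $Y_j$, before the answer is received, and guess the third that contains a majority of these points. If it ends earlier, guess the third that contains $\hat x$. When neither outer third qualifies, guess arbitrarily.

This guess is correct whenever $\nu_j<t_j$ and $\hat x\in Y_{m+1}$. On the other hand, for any two problems sharing $Y_j$, the divergence of the stopped experiment is at most $6\mu_j^2(2t_j-2)\le1/8$. By Pinsker's inequality the total variation distance is at most $1/4$, and this remains true after averaging over the later choices. So the guess is correct with probability at most $5/8$, and
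$$P(\nu_j\ge t_j)\ge1-\delta-5/8\ge1/8.$$
The sets $Y_j\setminus Y_{j+1}$ are disjoint. Therefore
$$T\ge\sum_{j=0}^mM\nu_j\ge\frac1{768}\sum_{j=0}^m\mu_j^{-2}\ge\frac1{768\ln3}\int_r^R\frac{ds}{s\,\mu(s)^2}.$$
Together with (17), this gives $S(r,\delta)\le(768\ln3+24)\,T\le900\,T$. ∎

## SOME PRACTICAL COMMENTS

Formula (1) has a simple reading. Halving the distance from $s$ costs of order $G^2/\mu(s)^2$ observations, and confidence is paid for once, at the final scale. The growth may change its character any number of times between $R$ and $r$.

The theorems count observations. The constants were chosen for ease of proof and are too large for direct use, and we have not optimized the storage or the computation of central points. The part best suited to computation is rule (14), which uses only the recursion of Lemma 1 and one comparison per block.

The radius of Lemma 3 supports the suggestion in [1] that the step indicates the error, since $h-\omega_k\le\rho\le4\bar h/\delta$. It is not by itself a certificate of accuracy, because $\omega_k$ is unknown.

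Two restrictions should be kept in mind. The method needs $G$ and $T$ in advance, and also $\delta$ except in Consequence 2. Condition c) measures distance to a single point, and we have not shown that adaptation is free when growth is measured from a larger solution set.

## LITERATURE CITED

1. S. P. Uryas'ev, "Step control for direct stochastic-programming methods," Kibernetika, No. 6, 85–87 (1980).
2. H. Kesten, "Accelerated stochastic approximation," Ann. Math. Statist., 29, 41–59 (1958).
3. A. Ramdas and A. Singh, "Optimal rates for stochastic convex optimization under Tsybakov noise condition," in: Proc. ICML (2013).
4. A. Juditsky and Yu. Nesterov, "Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization," Stochastic Systems, 4, 44–80 (2014).
5. Y. Xu, Q. Lin, and T. Yang, "Accelerate stochastic subgradient method by leveraging local growth condition," arXiv:1607.01027 (2016).
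6. D. Davis, D. Drusvyatskiy, and V. Charisopoulos, "Stochastic algorithms with geometric step decay converge linearly on sharp functions," arXiv:1907.09547 (2019).
7. Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty, "Local minimax complexity of stochastic convex optimization," in: Advances in Neural Information Processing Systems (2016).
8. Y. Carmon and O. Hinder, "Making SGD parameter-free," arXiv:2205.02160 (2022).
9. Y. Carmon and O. Hinder, "The price of adaptivity in stochastic convex optimization," arXiv:2402.10898 (2024).
10. U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," SIAM J. Comput., 23, 1001–1018 (1994).
11. A. S. Bandeira, K. Scheinberg, and L. N. Vicente, "Convergence of trust-region methods based on probabilistic models," SIAM J. Optim., 24, 1238–1264 (2014).
12. H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer (2017), Chaps. 20–23.
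13. J. Renegar and B. Grimmer, "A simple nearly optimal restart scheme for speeding up first-order methods," Found. Comput. Math., 22, 211–256 (2022).
14. A. S. Nemirovskii and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).
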